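# ADAPTIVE VS. FIXED PROJECTIONS: AN EXPONENTIAL WORST-CASE GAP FOR NOISELESS BOUNDARY FRAGMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a binary image on $[0,1]^d$, $d\ge2$, whose boundary is a Lipschitz graph. Compressed sensing and active learning both recover it from $k$ accurate samples with squared error about $k^{-1/(d-1)}$. This paper determines how much better one can do by combining them, for deterministic schemes judged by their worst-case error. Without noise, the optimal error is of order $k^{-1/(d-1)}$ for fixed linear measurements and $2^{-k/(d-1)}$ for adaptive ones. More generally, we give matching upper and lower bounds for every schedule of feedback and every noise bound $\delta\le(k+1)^{-3}$. We also locate the point at which the gain disappears. For noiseless measurements and boundaries of smoothness $s\le1$ in $L^p$, feedback gives an exponential gain if $sp>d-1$, and only a constant factor if $sp<d-1$. The latter bound rests on a new Hobby–Rice theorem for Sobolev functions.

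## 1. INTRODUCTION

Compressed sensing acquires a signal through linear measurements that are fixed in advance, and one design can serve all signals of a class simultaneously [1, 2]. Active learning takes point samples, but places each one in the light of earlier answers. For binary images bounded by a Lipschitz graph, known as boundary fragments, its optimal squared error is of order $k^{-1/(d-1)}$ [3, 4]. Castro, Haupt and Nowak [5] proved that random projections attain this rate at high SNR, up to a logarithm. They concluded that no scheme can do much better. The lower bounds behind that conclusion concern point samples, however, and do not cover adaptively chosen projections.

General theory gives little reason to expect a large gain from such projections. Feedback improves the worst-case error of linear measurements by at most a factor of two on symmetric convex classes [6], and at most polynomially on convex classes [7]. In randomized sparse recovery it reduces a logarithmic factor [8]. Krieg, Novak and Ullrich [9] did find an exponential gain, but they use *nonlinear* continuous measurements, a model that they themselves consider too general. Lower bounds for that model appear in [10] and, with noise, in [11].

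We show that on boundary fragments the exponential gain already occurs for linear measurements, even with $\pm1$ sensing patterns. We find its exact order for any number of rounds of feedback and any sufficiently small noise bound. We then show that without noise it vanishes abruptly when the smoothness of the boundary falls below the Sobolev embedding threshold.

Two restrictions should be kept in mind. Our guarantees hold for all images at once, as in [1, 2], whereas the bound in [5] averages over a random design and Gaussian noise. Also, the exponential regime requires extremely precise measurements, and Theorem 1 says how precise.

## 2. FIXED AND ADAPTIVE PROJECTIONS

Let $d\ge2$, $D=d-1$ and $\beta>0$. A function $g:[0,1]^D\to[0,1]$ defines the image
$$f_g(x,y)=2\cdot\mathbf 1_{\{y\le g(x)\}}-1,\qquad (x,y)\in[0,1]^D\times[0,1].$$
Note that $\|f_g-f_{g'}\|_2^2=4\|g-g'\|_1$. For $0<s\le1$ and $1\le p\le\infty$, let $\mathcal G(s,p)$ be the class of such $g$ with
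$$\|g(\cdot+v)-g\|_p\le\beta|v|^s\quad\text{for all }v\in\mathbb R^D,$$
the norm being taken where the difference is defined. The class $\mathcal G(1,\infty)=\mathrm{Lip}(\beta)$ gives the continuum version of the images in [5].

A *scheme* takes $k$ measurements
$$Y_j=\langle\phi_j,f_g\rangle+w_j,\qquad \|\phi_j\|_2\le1,\quad |w_j|\le\delta,$$
in batches of sizes $k_1,\dots,k_r\ge1$, and outputs $\widehat f\in L^2$. The patterns $\phi_j$ in a batch are arbitrary deterministic functions of the answers to earlier batches. Thus $r=1$ is a fixed design and $r=k$ is fully adaptive. For given batch sizes and $\delta$, put
$$R(\mathcal G)=\inf_{\text{schemes}}\ \sup_{g\in\mathcal G,\ |w_j|\le\delta}\|f_g-\widehat f\|_2^2 .$$
Write $P_t=\prod_{j\le t}(k_j+1)$, with $P_0=1$, and $L=\log_2(1/\delta)$, with $L=\infty$ if $\delta=0$. Throughout, $c$, $C$ and the constants in $\asymp$ depend only on $d,\beta,s,p$. In particular they do not depend on $r$.

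**Theorem 1.** *For all batch sizes and all $0\le\delta\le(k+1)^{-3}$,*
$$R(\mathrm{Lip}(\beta))\asymp N^{-1/(d-1)},\qquad\text{where}\quad N=1+\sum_{t=1}^r k_t\min\{P_{t-1},L\}.$$
*The upper bound is attained with $\pm1$-valued patterns.*

So a measurement in batch $t$ is worth $\min\{P_{t-1},L\}$ fixed measurements. The main cases are as follows.

| Design | $N$ |
|---|---|
| fixed, with or without noise | $k+1$ |
| $r$ equal batches, no noise | $(1+k/r)^r$ |
| fully adaptive, $k\le\log_2L$ (in particular, no noise) | $2^k$ |
| fully adaptive, $k>\log_2L$ | $\asymp L\,(k+1-\log_2L)$ |

The next result identifies the property of the boundary that is responsible.

**Theorem 2.** *Let $\delta=0$, $0<s\le1$ and $1\le p\le\infty$. For all batch sizes:*

*(a) If $sp>d-1$, then $R(\mathcal G(s,p))\asymp P_r^{-s/(d-1)}$.*

*(b) If $sp<d-1$, or if $d=2$ and $sp=1$, then $R(\mathcal G(s,p))\asymp k^{-s/(d-1)}$.*

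Fixed designs have the same rate on both sides of the threshold, while the fully adaptive error jumps from $2^{-sk/(d-1)}$ to $k^{-s/(d-1)}$. For planar images every pair $(s,p)$ is covered. Part (b) follows from a result of independent interest.

**Theorem 3.** *Let $1\le p<D$. Let $\Phi:[0,1]^D\times[0,1]\to\mathbb R^k$ be measurable in $x$ and continuous in $u$, with $\sup_u|\Phi(x,u)|$ integrable. Then there is $\zeta\in W^{1,p}([0,1]^D)$ with values in $[0,1]$ such that*
$$\int\Phi(x,\zeta(x))\,dx=\int\!\!\int_0^1\Phi(x,u)\,du\,dx\quad\text{and}\quad\|\nabla\zeta\|_p\le C(D,p)\,k^{1/D}.\tag{1}$$

The existence of a merely measurable $\zeta$ is a classical consequence of Lyapunov's convexity theorem. The point here is a gradient bound independent of $\Phi$. On an interval, Hobby and Rice [12] showed that any $k$ integrable functions are orthogonal to some $\pm1$-valued function with at most $k$ jumps. Lazarev and Lieb [13] gave a smooth circle-valued version. Rutherfoord [14] showed that their version admits a uniform $W^{1,1}$ bound, but no $W^{1,p}$ bound for $p>1$. In Theorem 3 the exponent $1/D$ is optimal and the conclusion fails for $p>D$. Otherwise the argument of Section 5.3 would contradict the upper bounds of Theorem 2.

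## 3. SENSING AND RECONSTRUCTION ALGORITHM

A measurement that is linear in the image can be a sum of nonlinear functions of the boundary heights. If those functions could be step functions, one measurement could encode many rounded heights. They must be continuous, so each step becomes a ramp, and a height lying on a ramp spoils the encoding. We use feedback to find a placement of the ramps that avoids almost all the heights.

Shifted grids with disjoint gaps go back to Kolmogorov [15], and searching adaptively for a good grid is the idea of [9]. Here both the search and the readout must be linear in the image, and the readout must tolerate the heights that remain on ramps.

Call $g$ *consistent* with a list of answers if $f_g$ could have produced them. The reconstruction is $f_g$ for any consistent $g$ in the class.

**Proposition 1.** *Let $P=\prod_{j\le t}(k_j'+1)$ with integers $k_j'\ge0$. Let $h>0$, and let $K\ge1$, $q\ge16$ and $1\le m\le PK/200$ be integers. Let $C_1,\dots,C_m\subset[0,1]^D$ be disjoint cubes of side $w$, with $x_i\in C_i$. Suppose that every $g\in\mathcal G$ is continuous and oscillates by at most $h/(5P)$ on each $C_i$, and that the noise bound $\delta'$ satisfies*
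$$\frac{5P\delta'}{2hw^D}\le\eta:=(2q)^{-8P}m^{-1/24}.\tag{2}$$
*Then there is a scheme with batch sizes $k_1',\dots,k_t',K$ and $|\phi_j|\le1$ for which any $g,g'\in\mathcal G$ consistent with the same answers satisfy*
$$\operatorname{dist}\big(g(x_i)-g'(x_i),\,qh\mathbb Z\big)\le5h,\qquad i=1,\dots,m.\tag{3}$$

*Proof.* Put $\Lambda=5P/h$, and write $[\,\cdot\,]_i$ for the average over $C_i$. Given $\Lambda$-Lipschitz functions $\psi_i:\mathbb R\to\mathbb R$, the pattern $\phi(x,y)=\Lambda^{-1}\sum_i\mathbf 1_{C_i}(x)\psi_i'(y)$ has $|\phi|\le1$ and
$$\langle\phi,f_g\rangle=\frac{w^D}{\Lambda}\sum_i\big(2[\psi_i(g)]_i-\psi_i(0)-\psi_i(1)\big).$$
By (2), one measurement therefore reads $\sum_i[\psi_i(g)]_i$ to within $\eta$.

For a *shift* $b\in\{0,\dots,P-1\}$, consider the intervals $I_{n,b}=nh+[bh/P,(b+1)h/P]$, $n\in\mathbb Z$. Define two continuous, piecewise linear, $\Lambda$-Lipschitz functions.

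- The *alarm* $\alpha_b$ vanishes outside these intervals, equals $1$ on their middle three fifths, and is linear on the outer fifths.
- The *staircase* $S_b$ rises from $n$ to $n+1$ on the middle fifth of $I_{n,b}$, and is constant between these ramps. Thus $|S_b(y)-y/h|\le1$.

*Search.* For a set $E$ of shifts let $a(E)=\sum_{b\in E}\sum_i[\alpha_b(g)]_i$. The alarms have non-overlapping supports, so one measurement reads $a(E)$, and $a(E)\le m$. Start with $E$ the set of all shifts.

Suppose $a(E)\le A$ is known and the next batch has size $k'\ge1$. Split $E$ into $k'+1$ equal parts and read $a$ on the first $k'$. If some reading is at most $A/(k'+1)+\eta$, keep that part. Otherwise each of these parts has true value above $A/(k'+1)$, and we keep the last part. In either case the kept part has value at most $A/(k'+1)+2\eta$.

After $t$ batches one shift $b$ remains, and $a(\{b\})\le m/P+4\eta$ for every consistent $g$.

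Call $i$ *bad* if $g(C_i)$ meets a ramp of $S_b$. By the oscillation bound, $[\alpha_b(g)]_i=1$ for such $i$. If there is any bad index, then $m/P\ge1-4\eta\ge4\eta$. Hence there are at most $2m/P\le K/100$ bad indices.

*Readout.* Put $z_i(g)=[\exp(2\pi\mathrm i\,S_b(g)/q)]_i$. Then $z(g)$ lies in the set $\mathcal Z\subset\mathbb C^m$ of vectors whose coordinates lie in the unit disc and, with at most $K/100$ exceptions, are $q$-th roots of unity. For any coefficients $|a_{ji}|\le1$, the last batch can read
$$(\mathcal Az)_j=\sum_i\operatorname{Re}(a_{ji}z_i),\qquad j=1,\dots,K,$$
to within $\eta$. We claim that the coefficients can be chosen so that
$$z,z'\in\mathcal Z,\quad\|\mathcal A(z-z')\|_\infty\le2\eta\quad\Longrightarrow\quad\|z-z'\|_\infty\le1/q.\tag{4}$$

The set $\mathcal Z$ has an $\eta$-net in $\ell_1$ of size at most $(2q)^m(3m/\eta)^{K/50}$. A violation of (4) gives two net points whose difference $v$ has $\|v\|_\infty\ge1/(2q)$ and $\|\mathcal Av\|_\infty\le4\eta$. Draw the $a_{ji}$ independently and uniformly from the disc. For a fixed $v$ with $\|v\|_\infty\ge1/(2q)$, the entries of $\mathcal Av$ are independent with densities at most $2q$. So (4) fails with probability at most
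$$(2q)^{2m}(3m/\eta)^{K/25}(16q\eta)^K\le\big[\,3^{1/25}\cdot16q\,(2q)^{-5P}\big]^K<1 .$$
Fix coefficients for which (4) holds.

If $g$ and $g'$ are consistent with the same answers, then $|z_i(g)-z_i(g')|\le1/q$. Also $z_i(g)$ is within $\frac65\cdot\frac{2\pi}q$ of $\exp(2\pi\mathrm i\,g(x_i)/(qh))$, and likewise for $g'$. These two exponentials are thus within $20/q$ of each other. Since $|e^{2\pi\mathrm i\theta}-1|\ge4\operatorname{dist}(\theta,\mathbb Z)$, this gives (3). $\square$

## 4. PROOF OF THEOREM 1

Let $K_t=\sum_{j>t}k_j$. Let $\tau$ be the least $t\ge1$ with $P_t\ge L$, or $\tau=r$ if there is none. Since $k_tP_{t-1}=P_t-P_{t-1}$,
$$N=P_\tau+LK_\tau,\tag{5}$$
where $\infty\cdot0=0$.

### 4.1. Upper bound

If $\delta=0$, replace it by an admissible positive value so small that $L\ge P_r$. This leaves $N$ unchanged. We have $k\le2^{L/3}$ and $N\le1+kL$, so $\delta\le C/N$. As $R\le1$, we may assume that $N$, and hence $L$, exceeds any given constant.

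There is a $t<r$ with $K_t\min\{P_t,L\}\ge N/4$. Indeed, by (5) we can take $t=\tau$ if $LK_\tau\ge N/2$. Otherwise $t=\tau-1$ works, because $k_\tau P_{\tau-1}\ge P_\tau/2$.

Spend the very first measurement on $\phi\equiv1$. Let $K$ be the number of other measurements after batch $t$. Dropping one measurement from a batch divides the product $\prod(k_j+1)$ by at most two. We can therefore choose sizes $k_1',\dots,k_t'$, within what remains of the first $t$ batches, so that $P=\prod(k_j'+1)$ satisfies
$$P\le L/200,\qquad PK\ge cN .$$

Let $\ell=\lfloor(PK/200)^{1/D}\rfloor$ and $m=\ell^D$. Let the $x_i$ be the centres of the $m$ subcubes of side $1/\ell$. Apply Proposition 1 with cubes $C_i$ centred at the $x_i$ and
$$q=16,\qquad h=\beta/\ell,\qquad w=1/(5\sqrt D\,\ell P),\qquad\delta'=2\delta.$$
The oscillation condition holds. Since $\ell^d\le m^2$ and $m\le kL$, for large $L$ we have
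$$m^{1/24}\frac{5P\delta'}{2hw^D}\le C\delta L^dm^{49/24}\le CL^{d+3}2^{-L/4}\le2^{-L/5}\le32^{-8P},$$
which is (2).

Let $g,g'$ be consistent with the same answers. Between neighbouring grid points $g-g'$ changes by at most $2h$. Since $5+5+2<16$, the multiple of $16h$ in (3) is the same for all $i$. Hence $g-g'$ is everywhere within $(5+\sqrt D)h$ of a constant. The first measurement gives $|\int(g-g')|\le2\delta$. Therefore
$$\|g-g'\|_\infty\le Ch+2\delta\le CN^{-1/D}.$$

Finally, $\pm1$-valued functions are weak-$*$ dense in the unit ball of $L^\infty$, and the images form a compact subset of $L^1$. Each pattern can thus be replaced by a $\pm1$-valued one while changing every measurement by at most $\delta$. The choice $\delta'=2\delta$ absorbs this change.

### 4.2. Lower bound

We prove more generally that
$$R(\mathcal G(s,p))\ge cN^{-s/D}.\tag{6}$$
For exact, fully adaptive measurements, a bound of this type is due to Ullrich [10]. The plan of combining a low-dimensional continuous map with a covering estimate for its fibres is taken from [11]. The argument below treats all batch sizes, with or without noise.

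We use Gromov's waist theorem [16, 17]. Let $\gamma_m$ be the standard Gaussian measure and $B^m$ the Euclidean unit ball. *If $n\le m$, every continuous map $\mathbb R^m\to\mathbb R^n$ has a fibre $H$ with $\gamma_m(H+\varrho B^m)\ge\gamma_n(\varrho B^n)$ for all $\varrho>0$.*

Let $\ell$ be the least integer with $m=\ell^D\ge10^4N$, and let $Q_1,\dots,Q_m$ be the subcubes of side $1/\ell$. For $u\in X=[0,1]^m$ put
$$g_u(x)=\min\{1,\beta\}\,\ell^{1-s}u_i\operatorname{dist}(x,\partial Q_i),\qquad x\in Q_i.$$
Then $g_u\in\mathcal G(s,\infty)\subset\mathcal G(s,p)$, and for a constant $c_1>0$,
$$\|f_{g_u}-f_{g_{u'}}\|_2^2=c_1m^{-s/D}\,\|u-u'\|_1/m.$$
Suppose some scheme has error below $c_1m^{-s/D}/200$. Then parameters that are consistent with the same answers satisfy $\|u-u'\|_1<m/50$.

Answer the first $\tau$ batches exactly, and round all later answers to the nearest multiple of $\delta$. Each rounded answer has at most $\delta^{-3}$ possible values. For a list $Y$ of answers to $t\le\tau$ batches, let $X_Y$ be the compact set of $u$ that produce exactly $Y$. When $t=\tau$, the set $X_Y$ lies in a union $O_Y$ of at most $2^{3LK_\tau}\le2^{3N}$ open $\ell_1$-balls of radius $m/50$. Call a set *small* if it lies in some $O_Y$.

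*Claim.* If $Y$ comprises $t\le\tau$ batches, then $X_Y$ is covered by finitely many small, relatively open subsets of $X$, with no point of $X$ in more than $P_\tau/P_t$ of them.

This is clear for $t=\tau$, and we argue by downward induction. Let $\lambda:X\to\mathbb R^{k_{t+1}}$ be the continuous map given by the batch chosen after $Y$. For $v\in\lambda(X_Y)$, let $\mathcal U_v$ be the cover of $X_{(Y,v)}$. By compactness, it also covers $X_Y\cap\lambda^{-1}(W_v)$ for some open neighbourhood $W_v$ of $v$.

Since $\mathbb R^{k_{t+1}}$ has covering dimension $k_{t+1}$, we can cover $\lambda(X_Y)$ by finitely many open sets $V_a\subset W_{v(a)}$ with multiplicity at most $k_{t+1}+1$. The sets $U\cap\lambda^{-1}(V_a)$, $U\in\mathcal U_{v(a)}$, prove the claim.

Take $t=0$, let $(\theta_j)_{j\ge1}$ be a partition of unity subordinate to the resulting finite cover of $X$, and put
$$F(u)=\sum_j\theta_j(u)\,(j,j^2,\dots,j^{2P_\tau}).$$
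Any $2P_\tau$ of these vectors are linearly independent, and at most $P_\tau$ weights are nonzero at each point. So $F(u)$ determines all the $\theta_j(u)$, and every fibre of $F$ is small.

Let $\Gamma:\mathbb R^m\to X$ apply the normal distribution function to each coordinate. It is 1-Lipschitz and maps $\gamma_m$ to Lebesgue measure. Apply the waist theorem to $F\circ\Gamma$ with $n=2P_\tau$ and $\varrho=2\sqrt{P_\tau}$. Markov's inequality gives $\gamma_n(\varrho B^n)\ge1/2$, and $\varrho\sqrt m\le m/50$. Hence $2^{3N}$ balls of $\ell_1$-radius $m/25$ cover a set of volume at least $1/2$.

Each such ball has volume $(2m/25)^m/m!\le4^{-m}$. This contradicts $m\ge10^4N$ and proves (6). $\square$

## 5. PROOFS OF THEOREMS 2 AND 3

### 5.1. A rounding lemma

Linear algebra gives a solution of $\sum\xi_iv_i=0$ in the cube with at most $k$ coordinates different from $\pm1$. We need the exceptional coordinates to stay away from $\pm1$. The proof uses Beck's partial colouring method [18].

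**Lemma 1.** *For any $v_1,\dots,v_M\in\mathbb R^k$ there are $\xi_i\in\{-1,1\}\cup[-\frac12,\frac12]$ with $\sum_i\xi_iv_i=0$, of which at most $40k$ differ from $\pm1$.*

*Proof.* Passing to their span, we may assume that the $v_i$ span $\mathbb R^k$ and $k\ge1$. Put $n=20k$. If $M\le2n$, take $\xi=0$.

Otherwise, for an index set $S$ consider the zonotope $Z_S=\sum_{i\in S}[-v_i,v_i]$. Its volume is
$$\operatorname{vol}Z_S=2^k\sum_{B\subset S,\ |B|=k}|\det(v_i)_{i\in B}|.$$
Choose $S$ of size $n$ maximizing this volume, which is then positive. Let $T$ be disjoint from $S$, with $|T|=t\ge n$. Averaging the formula over all $n$-subsets of $S\cup T$ gives
$$\operatorname{vol}Z_{S\cup T}\le\frac{\binom{n+t}k}{\binom nk}\operatorname{vol}Z_S\le(6t/n)^k\operatorname{vol}Z_S.$$

Put $\varepsilon_t=(6t/n)2^{-t/(2k)}\le1$. The $2^t$ sets $\sum_{i\in A}v_i+\varepsilon_tZ_S$, $A\subset T$, lie in $Z_{S\cup T}$, and their volumes sum to at least $2^{t/2}\operatorname{vol}Z_{S\cup T}$. So at least $2^{t/2}$ of them share a point. A Hamming ball of radius $t/10$ has fewer than $2^{t/2}$ elements. Hence there are $A,A'$ with $|A\triangle A'|>t/10$ and
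$$\sum_{i\in A\setminus A'}v_i-\sum_{i\in A'\setminus A}v_i\in2\varepsilon_tZ_S.$$

Start with $T=S^c$. Assign these signs, remove $A\triangle A'$ from $T$, and repeat until $|T|<n$. Read backwards, the sizes $t$ used are at least $n(10/9)^i\ge n(1+i/9)$, $i=0,1,\dots$. Since $\varepsilon_t\le6\cdot2^{-9t/n}$, the numbers $2\varepsilon_t$ sum to at most $12\sum_i2^{-9-i}<1/2$.

The total signed sum therefore lies in $\frac12Z_S$. Cancel it with coefficients in $[-\frac12,\frac12]$ on $S$, and set $\xi_i=0$ on the remainder of $T$. $\square$

### 5.2. Proof of Theorem 3

By Hölder's inequality we may assume $p>1$. We start from a random function that satisfies the identity in (1) on average, and remove its randomness step by step.

*A random field.* Let $\chi(x)=\min\{1,(2-2\|x\|_\infty)_+\}$. For $w>0$ and independent variables $V_\nu$ uniform on $[0,1]$, put
$$T_w(x)=2\operatorname{dist}\Big(\sum_{\nu\in\mathbb Z^D}\chi(x/w-\nu)V_\nu,\ \mathbb Z\Big).$$
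At each $x$ one of the coefficients equals $1$, so $T_w(x)$ is uniform on $[0,1]$. The field is $(C/w)$-Lipschitz in $x$ and 2-Lipschitz in each $V_\nu$. The variable $V_\nu$ affects only the open cube of side $2w$ centred at $w\nu$, and only finitely many of these cubes meet $[0,1]^D$. Call $\nu\bmod2$ the *colour* of $V_\nu$. There are $2^D$ colours, and cubes of the same colour are disjoint.

Fix $\rho\in(0,1)$ with $2^{D+3}\rho^{D/p-1}\le1/2$. This is where $p<D$ is used. It follows that $2^{D+3}\rho^D\le1/2$ as well. Put $w_n=\rho^{n-1}k^{-1/D}$.

*The invariants.* We maintain a Lipschitz function $Z(x,U)\in[0,1]$ of $x\in[0,1]^D$ and finitely many independent uniform variables $U_i$. Each variable carries a box $Q_i\subset[0,1]^D$, a *word* of $n\ge1$ colours, and an *age* $j\ge0$. The following properties will hold.

1. $\mathbb E\int\Phi(x,Z(x,U))\,dx=\iint\Phi(x,u)\,du\,dx$.
2. $Z$ is $4^n2^{-j}$-Lipschitz in $U_i$ and does not depend on $U_i$ when $x\notin Q_i$. Moreover $|Q_i|\le(2w_n)^D$.
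3. All variables ever created with the same word have disjoint boxes.

Initially $Z=T_{w_1}$. Each variable has its cube, intersected with $[0,1]^D$, as box, its colour as word, and age $0$.

*One step.* Take all variables with a given word, of length $n$, and a given age $j$. Suppose each of them is given the density $1+\xi_i\operatorname{sgn}(u-\frac12)$. Because their boxes are disjoint, the expectation in property 1 changes by exactly $\sum_i\xi_iv_i$, where
$$v_i=\mathbb E\Big[\operatorname{sgn}(U_i-\tfrac12)\int_{Q_i}\Phi(x,Z(x,U))\,dx\Big].$$
Choose $\xi$ by Lemma 1, so that this change is zero. Then return to uniform variables as follows.

- If $\xi_i=\pm1$, *halve* the variable. Substitute $(1+U_i)/2$ or $U_i/2$, respectively, for $U_i$, and increase its age by one.
- If $|\xi_i|\le\frac12$, *split* the variable. The quantile function $G_i$ of the new density is 2-Lipschitz. Substitute $G_i(T_{w_{n+1}}(x))$ for $U_i$, using a fresh independent copy of the field. Each new variable has age $j$. Its word is the old word followed by its colour, and its box is its cube intersected with $Q_i$.

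At each fixed $x$, the substituted quantities have the prescribed densities and are independent of each other and of the remaining variables. So property 1 is preserved. Properties 2 and 3 hold by construction. At most $40k$ variables are split in one step.

*The schedule.* At the start of stage $\sigma=1,2,\dots$ all variables have $n+j=\sigma$. Call the current function $Z_\sigma$. The stage performs one step for each pair of word and age with $n+j=\sigma$. Afterwards all variables have $n+j=\sigma+1$. Each pair is thus treated only once.

*The gradient.* We keep a function $H$ such that $|Z(x,U)-Z(x',U)|$ is at most the integral of $H$ along the segment $[x,x']$, for all $x,x',U$. Initially $H=Ck^{1/D}$. Halving leaves $H$ valid. Splitting $U_i$ adds $C4^n2^{-j}w_{n+1}^{-1}\mathbf 1_{Q_i}$ to $H$, as one sees from property 2 by subdividing the segment. One step therefore increases $\|H\|_p$ by at most
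$$C4^n2^{-j}w_{n+1}^{-1}\big(40k(2w_n)^D\big)^{1/p}\le Ck^{1/D}\,2^{-j}\,4^n\rho^{n(D/p-1)}.$$
There are $2^{Dn}$ words of length $n$. By the choice of $\rho$, the sum over all words and ages is at most $Ck^{1/D}$. So the functions $\zeta_\sigma=Z_\sigma(\cdot,0)$ satisfy $\|\nabla\zeta_\sigma\|_p\le Ck^{1/D}$.

*The limit.* Let $\omega_\sigma(x)$ be the oscillation of $Z_\sigma(x,\cdot)$. By property 2,
$$\omega_\sigma\le2^{-\sigma}\sum_i8^{n_i}\mathbf 1_{Q_i},$$
where $n_i$ is the length of the word of $U_i$. The boxes with a given word of length one have total volume at most $1$. Those with a given word of length $n\ge2$ lie inside the boxes of at most $40k\sigma$ split variables. Their total volume is thus at most $40k\sigma(2w_{n-1})^D\le C\sigma\rho^{nD}$.

Summing over words gives $\int\omega_\sigma\le C\sigma2^{-\sigma}$. This is summable, so $\omega_\sigma\to0$ almost everywhere.

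By Rellich's theorem and weak compactness, a subsequence of $\zeta_\sigma$ converges almost everywhere to some $\zeta$ with $\|\nabla\zeta\|_p\le Ck^{1/D}$. Along it, $Z_\sigma(x,U)\to\zeta(x)$ uniformly in $U$, for almost every $x$. Dominated convergence in property 1 gives (1). $\square$

### 5.3. Proof of Theorem 2

*(a)* The lower bound is (6), since $N=P_r$ when $\delta=0$.

For the upper bound, note that $\mathcal G(s,p)$ is bounded in the Besov space $B^s_{p,\infty}$. For $sp>D$ it is therefore equicontinuous, after modification on null sets. Moreover, by [19], for every $m\ge1$ there are points $x_i$ and functions $e_i\in L^1$ with
$$\Big\|g-\sum_{i=1}^m g(x_i)e_i\Big\|_1\le Cm^{-s/D}\quad\text{for all }g\in\mathcal G(s,p).$$

We may assume that $P_r$ is large. Apply Proposition 1 at these points with $P=P_{r-1}$, $K=k_r$ and $m=\lfloor PK/200\rfloor\asymp P_r$. Choose $h$ with $h\sum_i\|e_i\|_1\le m^{-s/D}$, then $q>16+1/h$, and then $w$ small enough. Condition (2) holds because there is no noise. As $|g-g'|\le1$, the bound (3) now says that $|g(x_i)-g'(x_i)|\le5h$. Hence $\|g-g'\|_1\le Cm^{-s/D}$.

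*(b)* For the upper bound let $\ell=\lfloor k^{1/D}\rfloor$. Integrating the image over vertical columns gives the averages of $g$ on the $\ell^D$ subcubes. The resulting piecewise constant approximation has $L^1$ error at most
$$\ell^D\int_{\|v\|_\infty\le1/\ell}\|g(\cdot+v)-g\|_1\,dv\le Ck^{-s/D}.$$

For the lower bound, first let $D\ge2$, and put $h=ck^{-s/D}$ with $c$ small. Let $\bar f$ be the grey image obtained by averaging $f_g$ over the constant boundaries $g\equiv hu$, $u\in[0,1]$. Run the scheme on $\bar f$. It selects patterns $\phi_1,\dots,\phi_k$ and outputs some $\widehat f$. Put $\phi_{k+1}=\widehat f$, and apply Theorem 3 with exponent $p_0=\max\{1,sp\}<D$ to
$$\Phi_j(x,u)=\int_0^1\phi_j(x,y)\big(2\cdot\mathbf 1_{\{y\le hu\}}-1\big)\,dy,\qquad j=1,\dots,k+1.$$
The function $g=h\zeta$ then satisfies $\langle\phi_j,f_g\rangle=\langle\phi_j,\bar f\rangle$ for all $j\le k+1$. Since $0\le\zeta\le1$ and $sp\le p_0\le p$,
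$$\|g(\cdot+v)-g\|_p\le h\,\|\zeta(\cdot+v)-\zeta\|_{p_0}^{\,s}\le h\,(Ck^{1/D}|v|)^s\le\beta|v|^s.$$
So $g\in\mathcal G(s,p)$. On $f_g$ the scheme receives the same answers and outputs the same $\widehat f$. Using the constraint $j=k+1$,
$$\|f_g-\widehat f\|_2^2=1-\|\bar f\|_2^2+\|\bar f-\widehat f\|_2^2\ge1-\|\bar f\|_2^2=2h/3.$$

For $D=1$ and $sp\le1$, define $\bar f$ by averaging over $u\in\{0,1\}$ only. The Hobby–Rice theorem, applied to the functions $\int_0^h\phi_j(\cdot,y)\,dy$, gives a $\{0,1\}$-valued $\zeta$ with at most $k+1$ jumps that satisfies the same constraints. Then $\|\zeta(\cdot+v)-\zeta\|_1\le(k+1)|v|$, and the same computation with $p_0=1$ gives error at least $h$. $\square$

## 6. CONCLUSIONS

For worst-case recovery of Lipschitz boundary fragments, the rate $k^{-1/(d-1)}$ is optimal for fixed projections. Adaptive projections improve it to $2^{-k/(d-1)}$ when measurements are exact, and no further. Noise of size $\delta\le(k+1)^{-3}$ limits the worth of one measurement to order $\log(1/\delta)$ fixed ones. For boundary classes below the Sobolev threshold, feedback gains only a constant factor even with exact measurements. There the conclusion of [5], that fixed projections cannot be significantly outperformed, holds for worst-case error.

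The lower bounds do not apply when the error for a fixed image is averaged over a random design. In that setting a random shift can replace the search of Section 3, as in [9, Remark 5]. We make no claim about the computational cost of reconstruction, and we leave open the critical case $sp=d-1$ for $d\ge3$.
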